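\documentclass[a4paper, 11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\torso}[2]{#1\langle #2\rangle}

\title{\bf Deterministic Quasi-Polynomial Equivalence Checking for Mixtures of Unrelated Trees of Small Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

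\begin{document}

\maketitle

\begin{abstract}
We study the problem of deciding deterministically whether the total variation distance between two mixtures of Bayes nets is zero, when every component may have its own graph.
We solve it in quasi-polynomial time for any number of components, provided that each graph is a forest of polylogarithmic bandwidth.
This includes mixtures of Markov chains that visit the variables in unrelated orders.
For these, the known identity test for sums of branching programs takes time doubly exponential in the number of orders.
Our algorithm compares generating functions at an explicit set of points that depends on neither the graphs nor the probabilities.
The same construction gives a quasi-polynomial hitting set for multilinear depth-three circuits over the rationals with polynomial top fan-in and polylogarithmic bottom fan-in.
\end{abstract}

\section{Introduction}

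\label{sec:introduction}

For distributions $P$ and $Q$ on a finite set $D$, the total variation (TV) distance is
\[
\dtv(P,Q) := \frac12 \sum_{x \in D} |P(x) - Q(x)|.
\]
When $D = \Sigma^n$ and the distributions have short descriptions, this sum is too long to evaluate term by term.
The most basic question about it is whether it vanishes.
This is \emph{equivalence checking}, and every multiplicative approximation algorithm for the TV distance has to solve it.

Much is now known about these problems.
The exact TV distance is $\#\mathsf{P}$-hard for product distributions, and deciding whether it is nonzero is $\mathsf{NP}$-hard for general Bayes nets~\cite{BGM23}.
There are approximation schemes for product distributions~\cite{FGJW23,FLL24} and for Bayes nets on a shared graph of small treewidth~\cite{BGM24}.
For mixtures of product distributions, Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran~\cite{BGM25} gave a deterministic polynomial-time equivalence test.
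Approximation schemes for such mixtures followed, first for a fixed number of components~\cite{FFYZ26}, where a deterministic one is also known~\cite{Fu26}, and then for any number~\cite{BCFM26}.
The last result is randomized and extends to probabilistic circuits that decompose the variables in the same way.

These algorithms for mixtures process the variables along a decomposition that suits all components at once.
We treat mixtures for which there is no such decomposition.

\subsection{Equivalence Checking for Mixtures of Bayes Nets}

The authors of~\cite{BGM25} asked whether their test extends to mixtures of some class of Bayes nets, and they named trees and graphs of small treewidth as candidates.
In the mixture-of-trees model~\cite{MJ00}, each component has its own tree.
This freedom already causes difficulty for paths.
A \emph{Markov chain in the order $\pi$} is a distribution of the form
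\[
P(x) = p_1(x_{\pi(1)}) \prod_{j=2}^n p_j(x_{\pi(j)} \mid x_{\pi(j-1)}).
\]
If all chains in the two mixtures use the same order, then a basis construction as in~\cite{Tze92,RS05,BGM25} decides equivalence in polynomial time.
If there are $c$ different orders, one can use the identity test of Gurjar, Korwar, Saxena, and Thierauf~\cite{GKST17} for sums of read-once oblivious algebraic branching programs (ROABPs).
For $k$ components it takes time $(nk|\Sigma|)^{O(c2^c)}$, which is no better than enumeration once $c \geq \log n$.
With randomness the problem is easy, since one can compare the generating functions at a random point~\cite{BCW80}.
The question is therefore one of derandomization.

Our algorithm allows any number of different graphs from the following class.

\begin{definition}
Let $\beta \geq 2$ be an integer.
A graph is \emph{$\beta$-narrow} if every ball of integer radius $r \geq 1$ has at most $\beta r$ vertices, and every biconnected component has at most $\beta$ vertices.
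A Bayes net is $\beta$-narrow if its moral graph is.
\end{definition}

The moral graph makes each variable and its parents into a clique.
If no variable has two parents, it is the underlying forest, and the condition on biconnected components holds automatically.
Markov chains are $3$-narrow.
A forest has bandwidth at most $b$ if its vertices can be given distinct integer labels so that adjacent labels differ by at most $b$.
Such a forest is $(2b+1)$-narrow.
A caterpillar of maximum degree $d$ is $O(d)$-narrow.
Finally, a graph is $\beta$-narrow if each of its connected components has at most $\beta$ vertices.

Our main result is the following.

\begin{theorem}
\label{thm:equivalence}
There is a deterministic algorithm with the following guarantee.
It is given $\beta$ and two mixtures $P$ and $Q$ over $\Sigma^n$, each of at most $k$ $\beta$-narrow Bayes nets.
The weights and conditional probability tables are rational, and the graphs of the components may be unrelated.
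The algorithm decides whether $P = Q$, and otherwise it outputs an $x$ with $P(x) \neq Q(x)$.
On inputs of bit length $N$, it runs in time
\[
2^{O(\beta^2 \log^{10}(nk|\Sigma|))} \cdot N^{O(1)}.
\]
\end{theorem}

The running time is quasi-polynomial whenever $\beta$ is polylogarithmic.
To our knowledge, no deterministic quasi-polynomial algorithm was previously known for polynomially many components, even when all graphs are matchings.

\subsection{Hitting Sets for Sums of Graphical Models}

Theorem~\ref{thm:equivalence} comes from a black-box identity test.
Let $\Sigma = \{0, \dots, q-1\}$.
A function $h : \Sigma^n \to \Q$ \emph{factorizes over} a graph $G$ on $[n]$ if $h(x) = \prod_C h_C(x_C)$, where $C$ ranges over cliques of $G$.
The factors may take any rational values, including zero and negative ones.

\begin{theorem}
\label{thm:hitting}
Given $n, k, q, \beta \geq 2$, one can deterministically construct a set $\cH \subseteq \Q^n$ in time $2^{O(\beta^2 \log^{10}(nkq))}$ with the following property.
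Let $f = h_1 + \dots + h_k$, where each $h_i : \Sigma^n \to \Q$ factorizes over some $\beta$-narrow graph $G_i$.
If $f \neq 0$, then
\[
\sum_{x \in \Sigma^n} f(x)\, z_1^{x_1} \cdots z_n^{x_n} \neq 0
\qquad \text{for some } z \in \cH.
\]
\end{theorem}

The coefficients of a product of polynomials on disjoint sets of variables factorize over a disjoint union of cliques.
This gives the following consequence.

\begin{corollary}
\label{cor:circuits}
Let $F = \sum_{i=1}^k \prod_j F_{ij} \in \Q[z_1, \dots, z_n]$ be nonzero, where each $F_{ij}$ has degree less than $q$ in every variable.
Suppose that, for each $i$, the factors $F_{ij}$ depend on disjoint sets of at most $\beta$ variables.
Then $F$ is nonzero at some point of $\cH$.
\end{corollary}

In particular, multilinear depth-three circuits over $\Q$ with polynomial top fan-in and polylogarithmic bottom fan-in have explicit quasi-polynomial hitting sets.
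The earlier bounds that apply to these circuits were proved for larger classes.
They are $n^{O(k)}$ for top fan-in $k$~\cite{SS12}, $2^{\widetilde{O}(n^{2/3})}$~\cite{OSV16}, and $2^{O(n^{\varepsilon})}$ for every fixed $\varepsilon > 0$~\cite{LST21}.

Like Oliveira, Shpilka, and Volk~\cite{OSV16}, we hash the variables into buckets and assign one bucket at a time, using the ROABP hitting set of~\cite{AGKS15}.
They make the polynomial an ROABP of controlled width on each bucket, which takes polynomially many buckets.
We can afford only polylogarithmically many, and on such large buckets our sum may have exponential width.

We show instead that some nonzero linear combination of its restrictions on a few variables has small width.
Using a linear combination of restrictions to cancel a summand is an idea of~\cite{GKST17}.
There, each step removes one order and roughly squares the width.
Here, each step removes \emph{half} of the remaining summands, and the steps do not become more expensive.
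This rests on a combinatorial fact: one random bucket breaks into small, almost isolated blocks for each of the $2^k - 1$ nonempty subfamilies of the graphs.
When no further step is possible, an argument with leading terms and shattering, in the spirit of~\cite{ARS02}, bounds the width.

\subsection{Paper Organization}

Section~\ref{sec:preliminaries} collects notation and known results.
Section~\ref{sec:equivalence} derives Theorem~\ref{thm:equivalence} from Theorem~\ref{thm:hitting}, which is proved in Section~\ref{sec:hitting}.
Section~\ref{sec:discussion} describes the limits of the method.

\section{Preliminaries}

\label{sec:preliminaries}

Throughout, $n, k, q \geq 2$ and $L := \lceil \log_2(nkq) \rceil$.
Thus $L \geq 3$, and each of $n, k, q$ is at most $2^L/4$.

A \emph{table} on $V \subseteq [n]$ is a function $f : \Sigma^V \to \Q$.
Its \emph{contraction} with a table $\varphi$ on $U \subseteq V$ is the table on $V \setminus U$ given by
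\[
(\varphi \cdot f)(y) := \sum_{x \in \Sigma^U} \varphi(x) f(x,y).
\]
For tables $\varphi, \psi$ on disjoint sets, we have $\psi \cdot (\varphi \cdot f) = (\varphi \otimes \psi) \cdot f$.
For $z \in \Q^U$, let $e_z(x) := \prod_{v \in U} z_v^{x_v}$, with $0^0 = 1$, and write $f[z] := e_z \cdot f$.
This operation substitutes $z$ into the generating function of $f$.
Since Vandermonde matrices are invertible, the tables $e_z$ with $z \in \Sigma^U$ form a basis of the tables on $U$.

For $S \subseteq V$, let $\col_S(f)$ be the span of the tables $f(\cdot, y)$ on $S$, where $y \in \Sigma^{V \setminus S}$.
Its dimension $\rank_S(f)$ is the rank of $f$ as a matrix with rows indexed by $\Sigma^S$.
For $v \in V \setminus S$, the matrix for $S \cup \{v\}$ consists of $q$ submatrices of the matrix for $S$, so
\begin{equation}
\label{eq:rank-step}
\rank_{S \cup \{v\}}(f) \leq q \cdot \rank_S(f).
\end{equation}
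We say that $f$ has \emph{width at most $w$} if $V$ has an ordering in which every prefix $S$ satisfies $\rank_S(f) \leq w$.
By Nisan's characterization~\cite{Nis91} (see also~\cite{GKST17}), this means that the generating function of $f$ has an ROABP of width $w$ in some order.
The hitting set for ROABPs of unknown order can therefore be stated as follows.

\begin{proposition}[\cite{AGKS15}]
\label{prop:AGKS}
Given $W \subseteq [n]$, $q$, and $w$, one can deterministically construct a set $\cR(W,w) \subseteq \Q^W$ in time $(nqw)^{O(\log n)}$ such that every nonzero table $g$ on $W$ of width at most $w$ has $g[z] \neq 0$ for some $z \in \cR(W,w)$.
\end{proposition}

Let $G$ be a graph on $[n]$, and let $V \subseteq [n]$.
We write $G[V]$ for the induced subgraph.
The \emph{torso} $\torso{G}{V}$ is the graph on $V$ in which two vertices are adjacent if $G$ has a path between them with no interior vertex in $V$.

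\begin{observation}
\label{obs:torso}
Let $h$ factorize over $G$.
For $y \in \Sigma^{[n] \setminus V}$, the table $h(\cdot, y)$ factorizes over $G[V]$.
For $z \in \Q^{[n] \setminus V}$, the table $h[z]$ factorizes over $\torso{G}{V}$.
\end{observation}

\begin{proof}
For the first statement, restrict each factor.
For the second, note that a clique of $G$ meets at most one connected component $K$ of $G[[n] \setminus V]$.
For each $K$, multiply the factors that meet $K$ by $\prod_{v \in K} z_v^{x_v}$ and sum over $x_K$.
The result depends only on the neighbors of $K$, which form a clique of the torso.
The other factors are unchanged.
\end{proof}

We use two standard counting facts.
In a graph of maximum degree $D$, at most $(eD)^s$ connected vertex sets of size $s$ contain a given vertex~\cite{BCKL13}.
Also, if the projection of $A \subseteq \{0,1\}^M$ onto every set of $L$ coordinates has fewer than $2^L$ elements, then $|A| \leq (M+1)^L$.
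This is the Sauer--Shelah lemma~\cite{Sau72}.

A random set is \emph{$m$-wise independent with density $p$} if it contains each element with probability $p$, and any $m$ or fewer of these events are independent.

\begin{proposition}[\cite{BR94}]
\label{prop:tail}
Let $\ell \geq 4$ be even, and let $X$ be a sum of $\ell$-wise independent indicators with mean $\mu$.
For every $a > 0$,
\[
\Pr[|X - \mu| \geq a] \leq 8 \left( \frac{\ell \mu + \ell^2}{a^2} \right)^{\ell/2}.
\]
In particular, this probability is at most $8 \cdot 2^{-\ell}$ when $a \geq \max(\mu, 5\ell)$.
\end{proposition}

\section{Equivalence Checking for Mixtures of Bayes Nets}

\label{sec:equivalence}

We prove Theorem~\ref{thm:equivalence}, assuming Theorem~\ref{thm:hitting}.
A Bayes net factorizes over its moral graph, and so does any scalar multiple of it.
Hence $f := P - Q$ is a sum of $2k$ tables, some possibly zero, each of which factorizes over a $\beta$-narrow graph.

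\paragraph{The Test.}

Construct the set $\cH$ of Theorem~\ref{thm:hitting}, with $2k$ in place of $k$, and compute $f[z]$ for every $z \in \cH$.
All these numbers are zero if and only if $P = Q$.

\paragraph{Finding a Witness.}

Suppose that $f[z] \neq 0$.
Since
\[
f[z] = \sum_{s \in \Sigma} z_1^s \, f(s, \cdot)[z_2, \dots, z_n],
\]
some $s \in \Sigma$ has $f(s, \cdot)[z_2, \dots, z_n] \neq 0$.
Find it by trying all symbols, set $x_1 := s$, and continue with the next variable.
After at most $nq$ evaluations, we have an $x$ with $f(x) \neq 0$.

\paragraph{Running Time.}

Each summand is evaluated by dynamic programming over the forest formed by the biconnected components and cut vertices of its own graph.
Only tables on at most $\beta$ variables arise.
After denominators are cleared, all intermediate integers have length polynomial in $N$ and in the length of $z$.
The latter length is bounded by the time needed to construct $\cH$.
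Since $q^\beta \leq 2^{\beta L}$, the total time is $2^{O(\beta^2 L^{10})} N^{O(1)}$.

\section{Hitting Sets for Sums of Graphical Models}

\label{sec:hitting}

We now prove Theorem~\ref{thm:hitting}.
Every graph on $[n]$ is $n$-narrow, so we may assume that $\beta \leq n$.
We fix the parameters
\[
t := 8L^2, \qquad m := 9L^3, \qquad \ell := 20L, \qquad \Delta := 24\beta^2 \ell.
\]
Let $p$ be the power of $1/2$ with $1/(96t\Delta) < p \leq 1/(48t\Delta)$, and let $R := L/p$.
Then $\ell \leq m$ and
\begin{equation}
\label{eq:rounds}
R < 2^{19} \beta^2 L^4 \leq 2^{13L}.
\end{equation}
The following definition states what we need from a bucket.

\begin{definition}
\label{def:good}
Let $G_1, \dots, G_k$ be graphs on $V \subseteq [n]$, and let $T \subseteq V$.
A set $B \subseteq T$ is \emph{open in $G_i$} if $G_i$ has an edge between $B$ and $T \setminus B$.
The set $T$ is \emph{good} for these graphs if, for every nonempty $I \subseteq [k]$, there are disjoint subsets of $T$, called the \emph{blocks for $I$}, such that:
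\begin{enumerate}
\item each block has at most $L$ vertices;
\item at most $m$ vertices of $T$ lie in no block;
\item each block is open in $G_i$ for at most $|I|/(2L)$ indices $i \in I$.
\end{enumerate}
\end{definition}

The blocks may depend on $I$.
They appear only in the analysis, and the algorithm never computes them.

\subsection{Reducing a Sum on a Good Set to a Table of Small Width}

We begin by showing that rank bounds for a few blocks at a time imply a rank bound for any number of blocks.

\begin{claim}
\label{clm:rank}
Let $g$ be a table on $W \subseteq [n]$, and fix a family of disjoint subsets of $W$, called blocks.
Suppose that $\rank_S(g) \leq k$ whenever $S$ is a union of at most $L$ blocks.
Then $\rank_X(g) \leq 2^{2L^2}$ for every union $X$ of blocks.
\end{claim}

\begin{proof}
Order assignments lexicographically, using the natural order of the variables.
The \emph{leading point} of a nonzero table is the largest assignment at which it is nonzero.
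By Gaussian elimination, a $d$-dimensional space of tables has exactly $d$ distinct leading points.
Let $A \subseteq \Sigma^X$ be the set of leading points of $\col_X(g)$, so that $|A| = \rank_X(g)$.

Let $S \subseteq X$ be a union of at most $L$ blocks, and let $x \in A$ be the leading point of $u \in \col_X(g)$.
The restriction $u(\cdot, x_{X \setminus S})$ lies in $\col_S(g)$, and its leading point is $x_S$.
Hence the projection of $A$ onto $S$ has at most $\rank_S(g) \leq k < 2^L$ elements.

Now write each symbol with $L$ bits, so that $A$ consists of strings of at most $nL$ bits.
Any $L$ bit positions lie within at most $L$ blocks, so the projection of $A$ onto them has fewer than $2^L$ elements.
The Sauer--Shelah lemma gives $|A| \leq (nL+1)^L \leq 2^{2L^2}$.
\end{proof}

The next proposition is the halving argument.

\begin{proposition}
\label{prop:halving}
Let $T$ be good for $G_1, \dots, G_k$.
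Let $f = h_1 + \dots + h_k$ be a nonzero table on $T$, where $h_i$ factorizes over $G_i[T]$.
Then there are a set $U \subseteq T$ with $|U| \leq L^3$ and a table $\varphi$ on $U$ such that $\varphi \cdot f$ is nonzero and has width at most $2^{5L^5}$.
\end{proposition}

\begin{proof}
We maintain a set $U \subseteq T$, a table $\varphi$ on $U$, and a set $I \subseteq [k]$ such that
\begin{equation}
\label{eq:invariant}
g := \varphi \cdot f \neq 0
\qquad \text{and} \qquad
\varphi \cdot h_i = 0 \quad \text{for all } i \notin I.
\end{equation}
These conditions force $I$ to be nonempty.
Initially $U = \emptyset$, $\varphi = 1$, and $I = [k]$.

Call a block for $I$ \emph{available} if it is disjoint from $U$.
Suppose that some union $S$ of at most $L$ available blocks has $\rank_S(g) > k$.
Let $I'$ be the set of $i \in I$ for which $S$ is open in $G_i$.
If $S$ is open in $G_i$, then so is one of its blocks.
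Therefore
\[
|I'| \leq L \cdot \frac{|I|}{2L} = \frac{|I|}{2}.
\]
For $i \in I \setminus I'$, every clique of $G_i[T]$ lies inside $S$ or inside $T \setminus S$.
So $h_i = h_i' \otimes h_i''$ for a table $h_i'$ on $S$ and a table $h_i''$ on $T \setminus S$.
As $U$ is disjoint from $S$, we also have
\begin{equation}
\label{eq:split}
\varphi \cdot h_i = h_i' \otimes (\varphi \cdot h_i'').
\end{equation}
Thus summand $i$ still contributes a single table on $S$, however complicated $\varphi$ has become.

The tables $h_i'$ with $i \in I \setminus I'$ span a space of dimension at most $k$, which cannot contain $\col_S(g)$.
Hence some table $\psi$ on $S$ is orthogonal to all of them but not to all of $\col_S(g)$.
Then $\psi \cdot g \neq 0$, while \eqref{eq:split} gives $\psi \cdot (\varphi \cdot h_i) = 0$ for $i \in I \setminus I'$.
So the triple $(U \cup S, \varphi \otimes \psi, I')$ satisfies \eqref{eq:invariant}.
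We continue with this triple, now using the blocks for $I'$.

Each step at least halves $|I|$ and adds at most $L^2$ variables to $U$.
The process therefore stops within $L$ steps, with $|U| \leq L^3$.
At that point, Claim~\ref{clm:rank} applies to $g$ and the available blocks.

Let $E$ be the set of variables of $T \setminus U$ that lie in no available block.
At most $|U|$ blocks meet $U$, so $|E| \leq m + L|U| \leq 4L^4$.
Order $T \setminus U$ by listing the available blocks one after another, followed by $E$.
Every prefix consists of a union of available blocks and at most $4L^4$ further variables.
By Claim~\ref{clm:rank} and \eqref{eq:rank-step}, its rank is at most $2^{2L^2} q^{4L^4} \leq 2^{5L^5}$.
\end{proof}

Since $U$ is small, we can search over all possibilities for it.

\begin{proposition}
\label{prop:bucket}
For each $T \subseteq [n]$, one can construct a set $\cA(T) \subseteq \Q^T$ in time $2^{O(L^6)}$ with the following property.
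Let $T$ be good for graphs $G_1, \dots, G_k$ on a set $V \supseteq T$.
Let $f = h_1 + \dots + h_k$ be a nonzero table on $V$, where $h_i$ factorizes over $G_i$.
Then $f[z]$ is a nonzero table on $V \setminus T$ for some $z \in \cA(T)$.
\end{proposition}

\begin{proof}
Define
\[
\cA(T) := \bigcup_{U \subseteq T,\ |U| \leq L^3} \Sigma^U \times \cR\bigl(T \setminus U, 2^{5L^5}\bigr).
\]
There are at most $(nq+1)^{L^3}$ ways to choose $U$ and an element of $\Sigma^U$.
The time bound then follows from Proposition~\ref{prop:AGKS}.

Choose $y \in \Sigma^{V \setminus T}$ such that $f_y := f(\cdot, y)$ is nonzero.
Its summands $h_i(\cdot, y)$ factorize over the graphs $G_i[T]$.
Let $U$ and $\varphi$ be given by Proposition~\ref{prop:halving} for $f_y$.
By Proposition~\ref{prop:AGKS}, we have $(\varphi \cdot f_y)[z''] \neq 0$ for some $z'' \in \cR(T \setminus U, 2^{5L^5})$.
The table $\varphi$ is a linear combination of the tables $e_{z'}$ with $z' \in \Sigma^U$, so one such $z'$ has $f_y[z', z''] \neq 0$.
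The point $z = (z', z'')$ lies in $\cA(T)$, and $f[z]$ is nonzero at $y$.
\end{proof}

\subsection{Random Sets Are Good}

A union bound over all sets $I$ would require too much independence.
The next claim shows that it suffices to control $t$ graphs at a time.

\begin{claim}
\label{clm:merge}
Let $G_1, \dots, G_k$ be graphs on $V \subseteq [n]$, and let $T \subseteq V$.
Suppose that, for all $i_1, \dots, i_t \in [k]$, at most $m$ vertices lie in connected components of $(G_{i_1} \cup \dots \cup G_{i_t})[T]$ that have more than $L$ vertices.
Then $T$ is good.
\end{claim}

\begin{proof}
Fix a nonempty $I \subseteq [k]$.
Call a subset of $T$ \emph{leaky} if it is open in $G_i$ for more than $|I|/(2L)$ indices $i \in I$.
We repeatedly coarsen a partition of $T$ and track the potential
\[
\Phi := \sum_{B \text{ a leaky part}} 2^{-|B|}.
\]
We start with the partition into singletons, for which $\Phi < 2^L$.

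A step proceeds as follows.
By averaging, there is an $i \in I$ such that the leaky parts that are open in $G_i$ contribute an amount $\Phi' \geq \Phi/(2L)$ to the potential.
Call these parts \emph{selected}.
For each selected part, choose an edge of $G_i[T]$ that leaves it.
Then merge parts along all the chosen edges.

Every selected part disappears, and an unchanged part keeps its contribution.
Each new part strictly contains a selected part, so it contributes at most half as much as that selected part did.
Distinct new parts contain distinct selected parts.
The new potential is therefore at most
\[
\Phi - \Phi' + \frac{\Phi'}{2} \leq \left(1 - \frac{1}{4L}\right) \Phi.
\]
After $t = 8L^2$ steps, we have $\Phi \leq 2^L e^{-2L} < 2^{-L}$.
So no part with at most $L$ vertices is leaky.
We take these parts as the blocks for $I$.

Let $i_1, \dots, i_t$ be the indices chosen in the steps.
Every part is connected in $(G_{i_1} \cup \dots \cup G_{i_t})[T]$.
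By hypothesis, the parts with more than $L$ vertices contain at most $m$ vertices in total.
\end{proof}

The hypothesis of Claim~\ref{clm:merge} is verified by counting connected sets, as in Beck's analysis of the local lemma~\cite{Bec91}.

\begin{proposition}
\label{prop:random-good}
Let $G_1, \dots, G_k$ be graphs on $V \subseteq [n]$ of maximum degree at most $\Delta$.
If $T \subseteq V$ is $m$-wise independent with density $p$, then $T$ is good with probability at least $1 - 2^{-10L^3}$.
\end{proposition}

\begin{proof}
Fix $i_1, \dots, i_t$, and let $H := G_{i_1} \cup \dots \cup G_{i_t}$.
This graph has maximum degree at most $t\Delta$.
Suppose that more than $m$ vertices lie in components of $H[T]$ with more than $L$ vertices.
Collect such components one by one, taking only a connected part of the last, until exactly $m$ vertices have been collected.
The resulting set $W \subseteq T$ is a disjoint union of connected pieces.
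All pieces but the last have more than $L$ vertices, and $m/L$ is an integer, so there are at most $m/L$ pieces.

We count the subsets $W$ of $V$ that have this form.
There are at most $2^m$ choices for the sequence of sizes of the pieces.
There are at most $n^{m/L} \leq 2^m$ choices for one vertex in each piece.
Given these, there are at most $(et\Delta)^m$ choices for the pieces.
Each $W$ is contained in $T$ with probability $p^m$.
The hypothesis of Claim~\ref{clm:merge} thus fails for this tuple with probability at most
\[
(4et\Delta p)^m \leq 4^{-m} = 2^{-18L^3}.
\]
A union bound over the $k^t \leq 2^{8L^3}$ tuples completes the proof.
\end{proof}

\subsection{Random Substitutions Keep the Degrees Small}

Substituting values for a bucket replaces each graph by a torso, which can increase its degrees.
Narrowness limits this increase.

\begin{proposition}
\label{prop:degree}
Let $G$ be a $\beta$-narrow graph on $[n]$.
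Let $V \subseteq [n]$ be $\ell$-wise independent with any density $\rho \in (0,1]$.
With probability at least $1 - 8n^2 2^{-\ell}$, the torso $\torso{G}{V}$ has maximum degree at most $\Delta$.
\end{proposition}

\begin{proof}
Let $s := \lceil 5\ell/\rho \rceil$, so that $5\ell \leq \rho s \leq 6\ell$.
We exclude two kinds of events.

First, let $u$ and $v$ be vertices at finite distance greater than $\beta s$ in $G$.
A shortest path between them uses at most $\beta - 1$ edges of each biconnected component, so it passes through more than $s$ such components.
Each vertex at which it changes component is a cut vertex that lies on every path from $u$ to $v$.
Fix $s$ of these cut vertices.
By Proposition~\ref{prop:tail} with $a = \mu = \rho s$, the set $V$ misses all of them with probability at most $8 \cdot 2^{-\ell}$.

Second, a ball of radius $\beta s + 2$ has at most $\beta(\beta s + 2) \leq 2\beta^2 s$ vertices.
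The expected number of them in $V$ is at most $12\beta^2 \ell = \Delta/2$.
By Proposition~\ref{prop:tail} with $a = \Delta/2$, the ball has more than $\Delta$ vertices in $V$ with probability at most $8 \cdot 2^{-\ell}$.

There are at most $\binom{n}{2} + n \leq n^2$ events of these two kinds.
Suppose that none occurs.
Then the endpoints of any path that avoids $V$ are at distance at most $\beta s$ in $G$.
An edge of the torso comes from a path whose interior is empty or avoids $V$, so its endpoints are at distance at most $\beta s + 2$ in $G$.
Hence every vertex of the torso has at most $\Delta$ neighbors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hitting}}

We use the standard sample space for limited independence.
Let $r$ be the least integer with $2^r \geq \max(n, 1/p)$, so that $r = O(L)$.
Identify $[n]$ with a subset of the field $\mathbb{F}_{2^r}$, and choose a uniformly random polynomial of degree less than $m$ over this field.
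Let $Z$ be the set of $v \in [n]$ at which the first $\log_2(1/p)$ bits of its value are zero.
Then $Z$ is $m$-wise independent with density $p$, and it is determined by a seed of $rm = O(L^4)$ bits.

Take independent copies $Z_1, \dots, Z_R$ of $Z$, and define
\[
V_0 := [n], \qquad T_j := V_{j-1} \cap Z_j, \qquad V_j := V_{j-1} \setminus Z_j.
\]

\paragraph{The Construction.}

Enumerate all choices of the $R$ seeds.
Whenever $V_R = \emptyset$, the sets $T_1, \dots, T_R$ partition $[n]$, and we add all points of
\[
\cA(T_1) \times \dots \times \cA(T_R)
\]
to $\cH$.
By Proposition~\ref{prop:bucket} and \eqref{eq:rounds}, this takes time $2^{O(RL^6)} = 2^{O(\beta^2 L^{10})}$.

\paragraph{Choosing the Seeds.}

Let $G_1, \dots, G_k$ be $\beta$-narrow.
We show that some choice of seeds has the following three properties:
\begin{enumerate}
\item[(a)] $V_R = \emptyset$;
\item[(b)] $\torso{G_i}{V_{j-1}}$ has maximum degree at most $\Delta$, for all $i \in [k]$ and $j \in [R]$;
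\item[(c)] $T_j$ is good for the graphs $\torso{G_1}{V_{j-1}}, \dots, \torso{G_k}{V_{j-1}}$, for all $j \in [R]$.
\end{enumerate}
Choose the seeds at random.
Property (a) fails with probability at most $n(1-p)^R \leq ne^{-L} < 1/4$.

The set $V_{j-1}$ is $m$-wise independent with density $(1-p)^{j-1}$.
By Proposition~\ref{prop:degree} and \eqref{eq:rounds}, property (b) fails with probability at most
\[
Rk \cdot 8n^2 2^{-\ell} \leq 2^{17L} \cdot 2^{-20L} < 1/4.
\]

Now fix $j$, and condition on any values of $Z_1, \dots, Z_{j-1}$ for which the degree bounds in (b) hold for this $j$.
The torsos on $V_{j-1}$ are then fixed, and $T_j$ is an $m$-wise independent subset of $V_{j-1}$ with density $p$.
By Proposition~\ref{prop:random-good}, it fails to be good with probability at most $2^{-10L^3}$.
Hence the probability that (b) holds and (c) fails is at most $R \cdot 2^{-10L^3} < 1/4$.
All three properties therefore hold with positive probability, and we fix seeds for which they do.

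\paragraph{Finding a Nonzero Value.}

Let $f = h_1 + \dots + h_k \neq 0$, where $h_i$ factorizes over $G_i$.
By induction on $j$, we find points $z^{(j)} \in \cA(T_j)$ such that
\[
f_j := f[z^{(1)}, \dots, z^{(j)}]
\]
is a nonzero table on $V_j$.
For $j = 0$ this is the assumption on $f$.
Suppose that $f_{j-1} \neq 0$.
It is the sum of the $k$ tables $h_i[z^{(1)}, \dots, z^{(j-1)}]$.
By Observation~\ref{obs:torso}, these factorize over the graphs $\torso{G_i}{V_{j-1}}$.
Property (c) and Proposition~\ref{prop:bucket} then give a point $z^{(j)} \in \cA(T_j)$ with $f_j \neq 0$.

By (a), the point $z = (z^{(1)}, \dots, z^{(R)})$ belongs to $\cH$, and $f[z] = f_R$ is a nonzero number.
This proves Theorem~\ref{thm:hitting}. \qed

\section{Discussion}

\label{sec:discussion}

Mixtures of forests of polylogarithmic bandwidth can be compared in deterministic quasi-polynomial time, however many different forests occur.
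This answers the question of~\cite{BGM25} only in part: our running time is not polynomial, and we do not cover all trees or all graphs of bounded treewidth.

In the construction of the hitting set, narrowness is used only in Proposition~\ref{prop:degree}.
Propositions~\ref{prop:bucket} and~\ref{prop:random-good} apply to arbitrary graphs of small degree.
For a complete binary tree or a second-order Markov chain, however, the torso on a sparse random set has large cliques.
Can the halving argument be carried out on these torsos?
They behave like models with hidden variables, so this question is close to identity testing for sums of polynomially many general ROABPs.

One would also like to go from equivalence to distance.
Is there a quasi-polynomial multiplicative approximation scheme, even a randomized one, for the TV distance between mixtures of polynomially many Markov chains in unrelated orders?

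\begin{thebibliography}{BCKL13}

\bibitem[AGKS15]{AGKS15}
M.~Agrawal, R.~Gurjar, A.~Korwar, and N.~Saxena.
Hitting-sets for ROABP and sum of set-multilinear circuits.
\emph{SIAM Journal on Computing}, 44(3), 2015.

\bibitem[ARS02]{ARS02}
R.~P. Anstee, L.~R\'onyai, and A.~Sali.
Shattering news.
\emph{Graphs and Combinatorics}, 18, 2002.

\bibitem[BCFM26]{BCFM26}
A.~Bhattacharyya, G.~Cormode, Y.~Fu, and K.~S. Meel.
Total variation distance estimation through domain reduction.
arXiv:2609.18707, 2026.

\bibitem[BCKL13]{BCKL13}
C.~Borgs, J.~Chayes, J.~Kahn, and L.~Lov\'asz.
Left and right convergence of graphs with bounded degree.
\emph{Random Structures \& Algorithms}, 42(1), 2013.

\bibitem[BCW80]{BCW80}
M.~Blum, A.~K. Chandra, and M.~N. Wegman.
Equivalence of free Boolean graphs can be decided probabilistically in polynomial time.
\emph{Information Processing Letters}, 10(2), 1980.

\bibitem[Bec91]{Bec91}
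J.~Beck.
An algorithmic approach to the Lov\'asz local lemma. I.
\emph{Random Structures \& Algorithms}, 2(4), 1991.

\bibitem[BGM$^+$23]{BGM23}
A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran.
On approximating total variation distance.
In \emph{IJCAI}, 2023.

\bibitem[BGM$^+$24a]{BGM25}
A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran.
Computational explorations of total variation distance.
arXiv:2412.10370, 2024.

\bibitem[BGM$^+$24b]{BGM24}
A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran.
Total variation distance meets probabilistic inference.
In \emph{ICML}, 2024.

\bibitem[BR94]{BR94}
M.~Bellare and J.~Rompel.
Randomness-efficient oblivious sampling.
In \emph{FOCS}, 1994.

\bibitem[FFYZ26]{FFYZ26}
W.~Feng, Y.~Fu, M.~Yang, and A.~Zhang.
On computing total variation distance between mixtures of product distributions.
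arXiv:2605.03839, 2026.

\bibitem[FGJW23]{FGJW23}
W.~Feng, H.~Guo, M.~Jerrum, and J.~Wang.
A simple polynomial-time approximation algorithm for the total variation distance between two product distributions.
\emph{TheoretiCS}, 2, 2023.

\bibitem[FLL24]{FLL24}
W.~Feng, L.~Liu, and T.~Liu.
On deterministically approximating total variation distance.
In \emph{SODA}, 2024.

\bibitem[Fu26]{Fu26}
Y.~Fu.
On deterministically computing total variation distance via zonotope compression.
arXiv:2609.24235, 2026.

\bibitem[GKST17]{GKST17}
R.~Gurjar, A.~Korwar, N.~Saxena, and T.~Thierauf.
Deterministic identity testing for sum of read-once oblivious arithmetic branching programs.
\emph{Computational Complexity}, 26(4), 2017.

\bibitem[LST21]{LST21}
N.~Limaye, S.~Srinivasan, and S.~Tavenas.
Superpolynomial lower bounds against low-depth algebraic circuits.
In \emph{FOCS}, 2021.

\bibitem[MJ00]{MJ00}
M.~Meil\u{a} and M.~I. Jordan.
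Learning with mixtures of trees.
\emph{Journal of Machine Learning Research}, 1, 2000.

\bibitem[Nis91]{Nis91}
N.~Nisan.
Lower bounds for non-commutative computation.
In \emph{STOC}, 1991.

\bibitem[OSV16]{OSV16}
R.~Oliveira, A.~Shpilka, and B.~L. Volk.
Subexponential size hitting sets for bounded depth multilinear formulas.
\emph{Computational Complexity}, 25(2), 2016.

\bibitem[RS05]{RS05}
R.~Raz and A.~Shpilka.
Deterministic polynomial identity testing in non-commutative models.
\emph{Computational Complexity}, 14(1), 2005.

\bibitem[Sau72]{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1), 1972.

\bibitem[SS12]{SS12}
N.~Saxena and C.~Seshadhri.
Blackbox identity testing for bounded top-fanin depth-3 circuits: The field doesn't matter.
\emph{SIAM Journal on Computing}, 41(5), 2012.

\bibitem[Tze92]{Tze92}
W.-G. Tzeng.
A polynomial-time algorithm for the equivalence of probabilistic automata.
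\emph{SIAM Journal on Computing}, 21(2), 1992.

\end{thebibliography}

\end{document}
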